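# From Score Curves to Sorted Scores: Sharp Limits of Automatic Dictionary Selection under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based dictionary selection for SINDy picks the sparsity level at a jump of a score curve. We determine how reliably this choice can be automated. We assume a fixed full-rank dictionary with $n$ terms and a target with white Gaussian noise of unknown level $\sigma$. Every true term has noiseless score at least $\rho\sigma$. At least one term is spurious, but no further sparsity bound is given. As with relative scores, the residual of the full fit is not used.

For both exhaustive and greedy backward search, the best rule that reads the score curve has worst-case error probability
$$\Big(\frac2\pi+o(1)\Big)\frac n\rho\sqrt{2\log(\rho/n)}\qquad(\rho/n\to\infty).$$
The worst case includes the dictionary and is approached by nearly singular ones. Such rules therefore need $\rho\gg n$. In contrast, a rule that sorts the single-term scores has error at most $(2+o(1))\sqrt{2\log\rho}/\rho$ on every dictionary as soon as $\rho\gg\sqrt{\log n}$. The constant $2$ is the best possible one that is independent of the dictionary. It comes from a dimension-free inequality for the two smallest absolute coordinates of a correlated Gaussian vector.

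**MSC codes.** 37M10, 60E15, 62C20, 62J05, 93B30

**Keywords.** SINDy, Sparse Regression, Backward Variable Selection, Minimax Lower Bound, Gaussian Order Statistics

## 1 Introduction

Sparse regression over a dictionary of candidate functions is a standard way to identify a dynamical system from data. Its best-known form, Sparse Identification of Nonlinear Dynamics (SINDy) [2], requires a coefficient threshold, which is hard to choose.

Cho, Amaral, Klishin, Oishi and Brunton [1] replace the threshold by a plot. The *score* of a sub-dictionary measures how far the fitted signal moves when that sub-dictionary is deleted. An exhaustive or greedy search gives a score $a_i$ for deleting $i$ terms, and the user looks for a peak in the relative scores $a_{i+1}/a_i$. Unlike a Pareto curve, these ratios ignore the residual of the full fit. The theory in [1] describes the deleted set at the correct level. That paper reports that the jump was not observed under noise, and it recommends exhaustive search in that case. It leaves automatic selection and the distribution of scores under noise as open problems.

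In this paper, we address both problems for a fixed dictionary and white Gaussian noise of unknown level. Our main result is a lower bound. When no sparsity bound is known, no rule for reading the curve is reliable on all dictionaries unless the signal-to-noise ratio grows faster than the number of terms. Exhaustive search does not improve even the constant. The loss comes from reducing the data to the curve, since other scores from the same framework succeed at an exponentially smaller signal-to-noise ratio.

### 1.1 Related work

Backward elimination recovers the support at the correct level when the noise is small enough [3, 4]. For SINDy, the level has been chosen by cross-validation [5] and by information criteria [6, 7]. These methods use the residual.

The closest earlier work is the residual ratio thresholding of Kallummil and Kalyani [8, 9]. It stops a nested or greedy path without knowing the noise level, using Beta distributions and a union bound. Our *upper* bound for curve rules adapts their argument. Our contribution there is the matching lower bound for all curve rules.

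Judging ordered effects against the smallest ones is classical in saturated designs [11]. Wu and Wang [12] give step-up tests with error control for orthogonal designs. Our second rule is of this step-up type, and its guarantee allows arbitrary correlations.

The recovery threshold of order $\sqrt{\log n}$ for independent coordinates is well known [14]. Verzelen [13] proves lower bounds for adaptation to unknown variance in high-dimensional regression, and mixing over alternatives with a smaller variance is a standard device there. Equally spaced planar directions, which we use in one construction, also appear in Kunisky's conjecture on Gaussian minima [15]. That conjecture concerns a different functional, and we do not use it.

### 1.2 Contributions and Paper Structure

Under the model of Section 2.3, our contributions are as follows.

1. We find the sharp asymptotic minimax error of curve rules, uniformly in $n$. A lower bound of the same order holds for rules tailored to one known, nearly singular dictionary (Theorem 1).
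2. We bound false gaps between sorted scores independently of the dictionary and its size (Propositions 1 and 2). This gives an automatic rule with two optimal leading constants (Theorem 2).
3. For every fixed dictionary and every nontrivial bound on the number of true terms, we find the exact asymptotic error of the best rule that ignores the residual (Theorem 3).

**Paper Structure.** Section 2 fixes the setting, Section 3 defines the two rules, and Section 4 states the results. Section 5 gives examples and Section 6 concludes. The proofs are collected in Appendix A.

## 2 Background

### 2.1 Notation

Let $D=[\mathbf d_1|\cdots|\mathbf d_n]\in\mathbb R^{m\times n}$ have rank $n\ge2$. Write $[n]=\{1,\dots,n\}$, and let $\mathcal P_A$ be the orthogonal projection onto the column space of $A$. Put
$$\omega_j=\|(I-\mathcal P_{D_{[n]\setminus\{j\}}})\mathbf d_j\|,\qquad v_j=\omega_j^{-1}(I-\mathcal P_{D_{[n]\setminus\{j\}}})\mathbf d_j .$$
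The $v_j$ form the normalized dual basis of the columns. Any linearly independent unit vectors arise in this way from some dictionary.

For $T\subset[n]$, the map $Q_T=\mathcal P_D-\mathcal P_{D_{[n]\setminus T}}$ is the orthogonal projection onto $\operatorname{span}\{v_j:j\in T\}$. The *score* of $T$ for a target $y$ is
$$s(T)=\|Q_Ty\|.$$
The score in [1] is $s(T)/\|y\|$, and the denominator cancels in relative scores. With $z_j=\langle v_j,y\rangle$ and $\Sigma_{jl}=\langle v_j,v_l\rangle$, we have
$$s(\{j\})=|z_j|,\qquad s(T)^2=z_T^{\rm T}\Sigma_{TT}^{-1}z_T .$$

Throughout, $g$ is a standard Gaussian vector, $\varphi$ is the standard normal density, and $\chi_i$ is the norm of a standard Gaussian vector in $\mathbb R^i$. We use the standard bounds
$$\mathbb P(\chi_1>t)\le \min\{1,1/t\}\,e^{-t^2/2},\qquad \mathbb P(\chi_i>\sqrt i+t)\le e^{-t^2/2}\qquad(t>0).\tag{2.1}$$
Finally, $\psi(x)=\sqrt{2\log x}/x$.

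### 2.2 Stepwise regressors

The Exhaustive Stepwise Regressor (ESR) of [1] lets $A_i$ minimize $s(T)$ over all sets with $|T|=i$. The Greedy Backward Stepwise Regressor (GBSR) starts from $A_0=\emptyset$ and minimizes only over sets of size $i$ containing $A_{i-1}$. In either case we write $a_i=s(A_i)$ and call $(a_1,\dots,a_n)$ the *score curve*. Ties have probability zero in the model below.

### 2.3 Noise model and selection rules

We assume
$$y=Dc+\sigma g,\tag{2.2}$$
with $c$ and $\sigma>0$ unknown. Then $z\sim\mathcal N(\mu,\sigma^2\Sigma)$, where $\mu_j=\omega_jc_j$. Let $N=\{j:c_j=0\}$ be the set of spurious terms, and let $r=|N|$. We call $(c,\sigma)$ *$\rho$-separated* if
$$1\le r\le n\qquad\text{and}\qquad|\mu_j|\ge\rho\sigma\quad\text{for all }j\notin N .$$
Thus each true coefficient is at least $\rho$ times its least-squares standard error. The parameter $\rho$ already accounts for collinearity.

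A *projected rule* is a possibly randomized estimate $\hat N$ computed from $D$ and $\mathcal P_Dy$. A *curve rule* is a possibly randomized map from the score curve to a level $\hat r\in[n]$, and it returns $\hat N=A_{\hat r}$. Both kinds of rule may depend on $n$ and $\rho$. Every criterion that is a function of the relative scores is a curve rule.

For a fixed choice of regressor, define
$$\mathcal C(n,\rho)=\inf_{\text{curve rules}}\ \sup_D\ \sup_{\rho\text{-separated}}\mathbb P(\hat N\ne N).$$
For a fixed dictionary with at least $q$ spurious terms, define
$$\mathcal R_q(D,\rho)=\inf_{\text{projected rules}}\ \sup_{\rho\text{-separated},\ r\ge q}\mathbb P(\hat N\ne N).$$

**Remark 1.** If (2.2) is exact and $m>n$, the residual estimates $\sigma$. Our lower bounds do not cover rules that exploit this. Suppose instead that $y=Dc+\sigma g+e$, where $e\perp\operatorname{span}(D)$ is an unknown unexplained component. Then all our lower bounds hold even for rules that also see the residual. Indeed, our priors have $\sigma\le1$. Drawing $e\sim\mathcal N(0,(1-\sigma^2)I)$ on $\operatorname{span}(D)^\perp$ makes the residual an independent standard Gaussian, which only randomizes the rule.

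## 3 Automatic Selection Rules

Each rule scans the levels $i=1,\dots,n-1$ and stops at the first one it accepts. If it accepts none, it deletes all terms.

### 3.1 Thresholding the relative scores

Given $t>0$, accept level $i$ if
$$\sqrt i\,a_{i+1}>t\,a_i.\tag{3.1}$$
This is a curve rule.

### 3.2 Sorted scores

Let $\zeta_1\le\dots\le\zeta_n$ be the single-term scores $|z_j|$ in increasing order. Let $T_i$ index the $i$ smallest, and put $s_i=s(T_i)$. Given $0<\alpha\le1/2$, set
$$\beta=\alpha^{3/2},\qquad b=\sqrt{2\log(1/\beta)},\qquad u_i=\sqrt{2\log i}+b,\qquad\lambda_i=(i^2/\beta)^{i^{-3/4}} .$$
Accept level $1$ if
$$\zeta_2-\zeta_1>2\zeta_1/\alpha .\tag{3.2}$$
Accept level $i\ge2$ if
$$\zeta_{i+1}-\zeta_i>2(\lambda_i-1)s_i\qquad\text{and}\qquad \zeta_{i+1}>\frac{\lambda_iu_{i+1}s_i}{\sqrt{i-i^{3/4}}}.\tag{3.3}$$
Return $\hat N=T_i$ at the first accepted level. We call this the *sorted rule*.

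The rule uses neither $\sigma$ nor $\rho$. One Cholesky factorization of $\Sigma$ in the sorted order gives all the $s_i$, so the cost is $O(mn^2)$.

## 4 Theoretical results: Scores under noise

### 4.1 The limit of the score curve

**Theorem 1.** *Assume (2.2), and fix either ESR or GBSR. The following hold as $\rho/n\to\infty$, uniformly in $n\ge2$.*

*(i) We have*
$$\mathcal C(n,\rho)=\Big(\frac2\pi+o(1)\Big)\psi(\rho/n),$$
*and rule (3.1) attains this value for a suitable $t$.*

*(ii) There is a dictionary with $2n$ terms, depending only on $n$ and $\rho$, on which every curve rule has error at least $(2/\pi-o(1))\psi(\rho/n)$ for some $\rho$-separated $(c,\sigma)$.*

Since $\mathcal C(n,\rho)$ is nonincreasing in $\rho$, it tends to zero if and only if $\rho/n\to\infty$. Part (ii) shows that calibrating the rule to the dictionary does not remove the obstruction.

The proof uses two dictionaries. In the first, the dual vectors are close to $n$ equally spaced directions in a plane. One of them is nearly orthogonal to the noise, so pure noise produces a jump of order $n$. In the second, only one term is spurious and the jump is real. We arrange that the remaining $n-2$ points of the curve do not reveal which case holds.

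### 4.2 False gaps between sorted scores

In the next two statements, $v_1,\dots,v_r$ are any linearly independent unit vectors, with $r\ge2$. The quantities $\zeta_i$, $T_i$ and $s_i$ are computed from these vectors and the pure-noise target $y=g$.

**Proposition 1.** *For every $\varepsilon>0$,*
$$\mathbb P\big(\zeta_1<\varepsilon(\zeta_2-\zeta_1)\big)\le2\varepsilon .$$
*No smaller constant than $2$ works for all $r$, all $v_j$ and all $\varepsilon$.*

A union bound would lose a factor of order $r$ here.

**Proposition 2.** *For $1\le i<r$, $0<p<i$ and $\lambda>1$,*
$$\mathbb P\Big(\zeta_{i+1}-\zeta_i>2(\lambda-1)s_i,\ \ \lambda s_i\le\sqrt{i-p}\Big)\le\lambda^{-p}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\alpha\le1/2$ and $\ell=\sqrt{2\log(1/\alpha)}$. Assume (2.2) with $\rho$-separated parameters, where*
$$\rho\ge2\sqrt{2\log n}+\frac{2\ell+C}{\alpha}.\tag{4.1}$$
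*Then, for every full-rank $D$, the sorted rule satisfies*
$$\mathbb P(\hat N\neq N)\le\alpha+\alpha/\ell+4\alpha^{3/2}.$$

If $\rho/\sqrt{\log n}\to\infty$, then $\alpha=(2+\eta)\psi(\rho)$ eventually satisfies (4.1) for each fixed $\eta>0$. A suitable $\alpha$ therefore gives error at most $(2+o(1))\psi(\rho)$, uniformly over dictionaries. In the whole range $\sqrt{\log n}\ll\rho=O(n)$, the worst-case error of the sorted rule tends to zero, while that of every curve rule stays bounded away from zero.

### 4.3 The limit of all projected rules

For $\emptyset\ne T\subsetneq N\subset[n]$, put $M^\perp_{N,T}=\min_{j\in N\setminus T}|\langle v_j,(I-Q_T)g\rangle|$. Define
$$\kappa_q=\frac1{2^{q/2}\,\Gamma(q/2+1)},\qquad K_q(D)=\kappa_q\max_{|N|>q}\ \sum_{T\subset N,\ |T|=q}\mathbb E\big[(M^\perp_{N,T})^q\big].$$
For $1\le q<n$, this number is positive and finite.

**Theorem 3.** *Assume (2.2). For every fixed full-rank $D$ and $1\le q<n$,*
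$$\mathcal R_q(D,\rho)=(K_q(D)+o(1))\Big(\frac{\sqrt{2q\log\rho}}{\rho}\Big)^{q}\qquad(\rho\to\infty).$$
*The supremum of $K_1(D)$ over all dictionaries of all sizes equals $2$.*

**Remark 2.** The coefficient $2$ of $\ell/\alpha$ in (4.1) cannot be reduced for any projected rule. Suppose it were $2-\eta$. For a fixed $D$ with $K_1(D)>2-\eta$, Theorem 3 would force an error of at least $(K_1(D)/(2-\eta)-o(1))\alpha$ as $\alpha\to0$. This exceeds $(1+o(1))\alpha$. Section 5.2 treats the other leading constant.

**Remark 3.** If $\sigma$ were known, thresholding $|z_j|$ at $\rho\sigma/2$ would have error at most $ne^{-\rho^2/8}$. Estimating the scale from the projected data turns this into a power of $\rho$, up to logarithms, on every dictionary.

## 5 Examples

### 5.1 Radial basis functions on a limit cycle

Large false jumps also occur for a familiar library and a sparse true model. Sample the orbit $(\cos t,\sin t)$ at $m$ equally spaced times in one period, where $n\geq 3$ is odd and divides $m$. Take
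$$d_j(x)=\exp(-\gamma\|x-x_j\|^2/2),\qquad x_j=(\cos(2\pi j/n),\sin(2\pi j/n)).$$
We pass to the flat limit $\gamma\to0$, which is familiar from interpolation [16].

Along the orbit, $d_j$ is proportional to $\sum_{l\in\mathbb Z}I_{|l|}(\gamma)e^{\mathrm il(t-2\pi j/n)}$, where the Bessel coefficient $I_{|l|}(\gamma)$ has order $\gamma^{|l|}$. The Gram matrix is circulant. Its eigenvalue at frequency $\nu$, for $|\nu|\le(n-1)/2$, has order $\gamma^{2|\nu|}$. The two frequencies $\pm(n-1)/2$ dominate its inverse, so
$$\Sigma_{jl}\to(-1)^{j-l}\cos(\pi(j-l)/n).$$
Up to signs, this is the Gram matrix of $n$ equally spaced directions in a plane.

Suppose the model has $k\le n-2$ true terms. Let $\sigma\to0$ and then $\gamma\to0$. The first two levels of either regressor delete only spurious terms. In the limit, every pair of dual vectors spans the plane, and consecutive spurious directions are at most $(k+1)\pi/n$ apart. Hence $a_2/a_1$ converges in law to a variable that is almost surely at least
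$$\frac1{\sin((k+1)\pi/2n)}\ge\frac{2n}{\pi(k+1)} .$$
The curve jumps by this factor although no true term has been removed.

### 5.2 Orthonormal dictionaries

Let $D=I$ and $\sigma=1$. We recall the standard argument (compare [14]) showing that the term $2\sqrt{2\log n}$ in (4.1) is needed. Draw the $c_j$ independently and uniformly from $\{0,\rho\}$. The result is $\rho$-separated except with probability $2^{-n}$. The Bayes rule thresholds each coordinate at $\rho/2$ and succeeds with probability $\mathbb P(g_1<\rho/2)^n$. This tends to zero if $\rho\le(2-\eta)\sqrt{2\log n}$ for a fixed $\eta>0$.

It also matters that (3.1) takes the first large jump instead of the largest one. For $c=(0,\rho,\Lambda)$ and $\Lambda\to\infty$, the largest relative score is $a_3/a_2$ with probability tending to one, and a true term is lost. The same dependence on dynamic range was noted for residual ratios in [10].

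## 6 Conclusion

For a fixed dictionary, white Gaussian noise of unknown level and no sparsity bound, we found the limits of automatic selection from projected scores. In the worst case, reading the score curve requires $\rho\gg n$, whichever regressor produced it. Sorting the single-term scores requires only $\rho\gg\sqrt{\log n}$.

Several questions remain. Theorem 1 uses nearly singular dictionaries and an alternative with a single spurious term. We have not determined the best curve rule under a bound on the condition number or on the number of true terms. Also, noise in the measured states perturbs the dictionary, and weak formulations correlate the errors. Neither effect is covered by (2.2).

## Appendix A. Collection of Proofs

### A.1 Proof of the upper bound in Theorem 1

Put $\tau=\rho/n$, fix $\eta>0$, and use (3.1) with $t=\rho/\ell$, where $\ell=(1+\eta)\sqrt{2\log\tau}$. By scale invariance, take $\sigma=1$.

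Since $n\le\rho$, we have $\|\mathcal P_Dg\|\le2\sqrt\rho$ except with probability $e^{-\rho/2}$. On this event, every subset of $N$ has score at most $2\sqrt\rho$, and every other set has score at least $\rho-2\sqrt\rho$. For $\rho>16$, both regressors then have $A_i\subset N$ for $i\le r$, and $A_r=N$.

If $r<n$, level $r$ is accepted whenever $s(N)<\sqrt r\,\ell(1-2\rho^{-1/2})$. Since $s(N)\sim\chi_r$, (2.1) bounds the failure probability by $\tau^{-(1+\eta)^2+o(1)}=o(1/\tau)$.

It remains to exclude the levels $i<r$. For each $T\subset N$ of size $i$, fix $j(T)\in N\setminus T$. If $A_i=T$, both regressors satisfy $a_{i+1}\le s(T\cup\{j(T)\})$. Acceptance therefore implies, for some such $T$, that
$$\frac{s(T)}{s(T\cup\{j(T)\})}<\frac{\sqrt i}t .$$
The square of the left side has law $\mathrm{Beta}(i/2,1/2)$. For $i=1$, the displayed event has probability $\frac2\pi\arcsin(1/t)$. In general its probability is at most $(\sqrt i/t)^i$, because $\mathrm{Beta}(i/2,1/2)$ stochastically dominates $\mathrm{Beta}(i/2,1)$. Using $\binom ni\le(en/i)^i$, the total is at most
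$$\frac{2n}\pi\arcsin\frac\ell\rho+\sum_{i\ge2}\Big(\frac{e\ell}{\tau}\Big)^i=\Big(\frac2\pi+o(1)\Big)\frac\ell\tau .$$
Let $\eta\to0$. ∎

### A.2 Two dictionaries with the same curves

We work in $\mathbb R^n$; zero rows may be appended to obtain any $m>n$. Let $\Pi_i$ project onto the first $i$ coordinates. We specify two dictionaries through their dual vectors, which depend on a small $\delta>0$.

**The dictionary $D_0^\delta$.** Choose an $n\times n$ matrix $W$ whose $j$th column $w_j$ begins with $(\cos(\pi j/n),\sin(\pi j/n))$. We require that, for every $i\ge2$, all $i\times i$ minors of its first $i$ rows are nonzero. This holds for $i=2$. Each later row can be chosen generically, since every new minor is a nonzero linear form in that row. Set
$$v_j\propto\operatorname{diag}(1,1,\delta,\dots,\delta^{n-2})\,w_j .$$
If $|T|=i\ge2$, the span of the $v_j$ with $j\in T$ is the graph, over the first $i$ coordinates, of a linear map of norm $O(\delta)$. Thus, as $\delta\to0$,
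$$v_j\to(\cos(\pi j/n),\sin(\pi j/n),0,\dots,0),\qquad Q_T\to\Pi_{|T|}\quad(|T|\ge2).\tag{A.1}$$

**The dictionary $D_1^\delta$.** Set $v_1=e_1$ and $v_j\propto(0,1,\delta j,\dots,(\delta j)^{n-2})$ for $j\ge2$. The same argument with Vandermonde minors gives
$$Q_T\to\Pi_{|T|}\quad(1\in T),\qquad Q_T\to\Pi_{|T|+1}-\Pi_1\quad(1\notin T).\tag{A.2}$$

A score curve is equivalent to its vector of increments $\big(\sqrt{a_i^2-a_{i-1}^2}\big)_{i\le n}$, where $a_0=0$. Denote this vector for $D_h^\delta$ by $X_h^\delta(y)$. Put
$$\Omega=\{x\in(0,\infty)^n:\ x_1<x_2\tan(\pi/2n),\ \ x_1<x_i\text{ for }i\ge3\}.$$

Let $G_1$ be the group of sign changes of coordinates $3,\dots,n$. Let $G_0$ be the product of $G_1$ with the dihedral group of order $4n$ that preserves the $n$ limiting lines in (A.1). For each $h$, the sets $U\Omega$ with $U\in G_h$ are disjoint.

Curve rules may be arbitrary measurable maps, so pointwise convergence of the curves is not enough. We need convergence in total variation.

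**Lemma 1.** *Fix $n$, either regressor, $h\in\{0,1\}$ and $U\in G_h$. If $\xi$ has a density on $\Omega$, then the law of $X_h^\delta(U\xi)$ converges to the law of $\xi$ in total variation as $\delta\to0$.*

*Proof.* Step densities are dense in $L^1$, and pushing forward does not increase total variation distance. So we may assume that $\xi$ is uniform on a closed cube $J\subset\Omega$.

For small $\delta$ and all $x\in J$, each set $A_i$ chosen at $y=Ux$ is one for which $U^{\rm T}Q_{A_i}U\to\Pi_i$. For $h=0$ and $i\ge2$, this is (A.1). For $h=0$ and $i=1$, the inequality $x_1<x_2\tan(\pi/2n)$ makes $x_1$ the unique smallest limiting score. For $h=1$, the inequality $x_1<x_{i+1}$ and (A.2) force $1\in A_i$.

Each such sequence of sets defines a smooth map on $J$, by the formula for the increments. Call it a branch. There are finitely many branches. Each is within some $\vartheta=\vartheta(\delta)\to0$ of the identity in $C^1(J)$, because the coordinates are bounded away from zero on $J$. In particular, each branch is injective for small $\delta$.

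The branch used at $x$ is determined by the signs of the nonzero quadratic forms $x^{\rm T}U^{\rm T}(Q_T-Q_{T'})Ux$, where $T\ne T'$. Remove from $J$ all points within distance $2\vartheta$ of a zero of one of these forms. After the form is normalized to unit norm, its value at such a point is $O(\vartheta)$. By compactness of the set of unit-norm quadratic forms $F$,
$$\sup_F\operatorname{vol}\{x\in J:|F(x)|\le t\}\to0\qquad(t\to0).$$
So the removed volume is $o(1)$.

Two remaining points with the same image are within $2\vartheta$ of each other. They therefore use the same branch, and so they coincide. Thus the map is injective on the remaining set, with Jacobian $1+o(1)$ uniformly. Its image has volume $(1+o(1))\operatorname{vol}J$, lies in the $\vartheta$-neighborhood of $J$, and carries density $(1+o(1))/\operatorname{vol}J$. The claim follows. ∎

### A.3 Proof of the lower bounds in Theorem 1

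Fix $0<\eta<1$ and $L>1$. Put $\tau=\rho/n$ and $\ell=(1-\eta)\sqrt{2\log\tau}$. Here $o(1)$ refers to $\tau\to\infty$, uniformly in $n$. The symbol $o_\delta(1)$ refers to $\delta\to0$ with $n$ and $\rho$ fixed, uniformly over rules.

**The hypotheses.** Under $H_0$, the dictionary is $D_0^\delta$, $c=0$ and $\sigma=1$. The correct level is $n$.

Under $H_1$, the dictionary is $D_1^\delta$. The mean $\theta=Dc$ and the noise level are drawn as follows:
$$\theta_1=0,\qquad\theta_2\sim\mathrm{Unif}[0,2L],\qquad\sigma=\frac{\theta_2}{\rho+1}.$$
Given $\theta_2$, the coordinates $\theta_3,\dots,\theta_n$ are independent $\mathcal N(0,1-\sigma^2)$. This is defined once $\rho\ge2L$.

We have $\mu_1=0$, and $\mu_j\to\theta_2$ as $\delta\to0$ for $j\ge2$. So, with prior probability $1-o_\delta(1)$, the parameters are $\rho$-separated and the correct level is $1$.

Under both hypotheses, $y_3,\dots,y_n$ are independent standard normals, independent of $(y_1,y_2)$. Let $f$ be the density of $(y_1,y_2)$ under $H_1$. On $\Omega$, define
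$$f_0(x)=4n\,\varphi(x_1)\varphi(x_2)\prod_{i\ge3}2\varphi(x_i),\qquad f_1(x)=f(x_1,x_2)\prod_{i\ge3}2\varphi(x_i).$$
The law of $y$ under $H_h$ is $G_h$-invariant and does not depend on $\delta$. Applying Lemma 1 on each set $U\Omega$ gives, uniformly over measurable $\phi$ with values in $[0,1]$,
$$\mathbb E_{H_h}\,\phi(X_h^\delta(y))\ge\int_\Omega\phi f_h-o_\delta(1).\tag{A.3}$$

**Comparing the densities.** Let
$$B=\{x\in\Omega:\ 1/L\le x_2\le L,\ \ x_1\le\ell x_2/\rho\}.$$
We have
$$f(x_1,x_2)=\frac1{2L}\int_0^{2L}\frac1{2\pi\sigma^2}\exp\Big(-\frac{x_1^2+(x_2-\theta_2)^2}{2\sigma^2}\Big)\,d\theta_2 .$$
For $x\in B$, restrict the integral to $|\theta_2-x_2|\le1/\rho$. There $\sigma=(1+o(1))x_2/\rho$. Hence, for some $c_L>0$ and all large $\tau$,
$$f(x_1,x_2)\ge c_L\,\rho\,e^{-(1+o(1))\ell^2/2}=n\,\tau^{1-(1-\eta)^2-o(1)}\ge n\tau^\eta .$$
Since $4\varphi(x_1)\varphi(x_2)<1$, it follows that
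$$f_0\le\tau^{-\eta}f_1\quad\text{on }B.\tag{A.4}$$

For large $\tau$ we have $\ell/\rho<\tan(\pi/2n)$, so the first constraint of $\Omega$ is implied by those of $B$. The constraints $x_i>x_1$ for $i\ge3$ remove at most a fraction $nx_1\le L\ell/\tau=o(1)$ of the mass. Therefore
$$\int_Bf_0=(1+o(1))\frac{4n}{2\pi}\int_{1/L}^L\frac{\ell x_2}\rho e^{-x_2^2/2}\,dx_2=\Big(\frac2\pi+o(1)\Big)\frac\ell\tau\Big(e^{-1/(2L^2)}-e^{-L^2/2}\Big).\tag{A.5}$$

**Proof of (i).** Take a curve rule with worst-case error $R$. Let $\phi(x)$ be the probability that it returns a level other than $n$ when the increments are $x$. Applying (A.3) to $\phi$ and $1-\phi$ gives
$$R\ge\int_B\phi f_0-o_\delta(1),\qquad R\ge\int_B(1-\phi)f_1-o_\delta(1).$$
By (A.4),
$$(1+\tau^{-\eta})R\ge\int_Bf_0-o_\delta(1).\tag{A.6}$$
Choose $\delta=\delta(n,\rho)$ so that the last term is at most $\tau^{-2}$ in absolute value. Insert (A.5) and let $\tau\to\infty$. Then let $L\to\infty$ and $\eta\to0$.

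**Proof of (ii).** Use the block-diagonal dictionary $D_0^\delta\oplus D_1^\delta$ under both hypotheses. Under $H_h$, draw the noise level and the mean of block $h$ as above, and call this the quiet block. Give the other block, the loud one, the mean $\Lambda\xi$. Here $\xi$ is independent and uniform on a fixed cube in $\Omega$.

Fix $\delta$ and let $\Lambda\to\infty$. At the target $\xi$, every difference $s(T\cup\{j\})^2-s(T)^2$ with $j\notin T$ in the loud block is almost surely positive. So two facts hold with probability tending to one. All loud terms satisfy $|\mu_j|\ge\rho\sigma$. Moreover, each such difference at the actual target exceeds the squared norm of the whole quiet block.

Squared scores add over the blocks. Exchanging a deleted loud term for an undeleted quiet term therefore lowers the score. Both regressors thus exhaust the quiet block first, and the increment vector is the concatenation of the quiet and loud increment vectors.

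Since $\sigma\le1$, the conditional law of $y_{\rm loud}/\Lambda=\xi+\sigma g/\Lambda$, given the quiet block and its parameters, converges uniformly to the law of $\xi$ in total variation. Increments are homogeneous in $y$, and Lemma 1 applies to either block. Hence, for large $\Lambda$, the full increment vector under $H_h$ is within $o_\delta(1)$ in total variation of
$$\big(X_h^\delta(y_{\rm quiet}),\ \Lambda\xi\big),$$
with independent components. The second component has the same law under both hypotheses, so it only randomizes the rule. The correct levels are still $n$ and $1$. Thus (A.6) holds with $R$ the worst-case error on this one dictionary, and we conclude as in (i). ∎

### A.4 Proof of Proposition 1

Regard $\zeta_1$ and $\zeta_2$ as functions of $g\in\mathbb R^r$. They are piecewise linear and positively homogeneous. Almost everywhere, $\|\nabla\zeta_i\|=1$ and $\langle g,\nabla\zeta_i\rangle=\zeta_i$. Put
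$$\gamma=\zeta_2-\zeta_1,\qquad h=\zeta_1+\zeta_2,\qquad w=\langle\nabla h,\nabla\zeta_1\rangle,\qquad E=\{\zeta_1<\varepsilon\gamma\},\qquad P=\mathbb P(E).$$
Then $\langle\nabla\gamma,\nabla\zeta_1\rangle=w-2$ and $\langle\nabla\gamma,\nabla h\rangle=0$. We integrate by parts twice.

First consider the vector field $V=\min\{\zeta_1,\varepsilon\gamma\}\nabla\zeta_1$. The factor $\nabla\zeta_1$ is locally constant except where $\zeta_1=0$ or $\gamma=0$, and there the scalar factor vanishes. So $V$ is continuous and piecewise linear, hence Lipschitz. Its divergence is $1$ on $E$ and $\varepsilon(w-2)$ on $E^c$. The Gaussian identity $\mathbb E\operatorname{div}V=\mathbb E\langle g,V\rangle$ gives
$$P-2\varepsilon(1-P)+\varepsilon\,\mathbb E[w\mathbf 1_{E^c}]=\mathbb E[\zeta_1\min\{\zeta_1,\varepsilon\gamma\}]\le\varepsilon\,\mathbb E[\zeta_1\gamma].\tag{A.7}$$

Next let $F=(\zeta_1-\varepsilon\gamma)_+$. Fix a chamber $H$ of the hyperplanes $v_j^\perp$, with signs $\epsilon_j$. Since $F$ vanishes on these hyperplanes, $F\mathbf 1_H$ is Lipschitz and nonnegative. On $H$, the function $h$ agrees with the concave function
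$$\min_{j<l}\langle\epsilon_jv_j+\epsilon_lv_l,\ \cdot\ \rangle .$$
A mollification $\tilde h$ of this function has $\Delta\tilde h\le0$. Therefore
$$\mathbb E\langle\nabla(F\mathbf 1_H),\nabla\tilde h\rangle=\mathbb E\big[F\mathbf 1_H(\langle g,\nabla\tilde h\rangle-\Delta\tilde h)\big]\ge\mathbb E\big[F\mathbf 1_H\langle g,\nabla\tilde h\rangle\big].$$
Remove the mollification by dominated convergence and sum over the chambers. Since $\langle\nabla F,\nabla h\rangle=w\mathbf 1_{E^c}$, we get
$$\mathbb E[w\mathbf 1_{E^c}]\ge\mathbb E[Fh]\ge\mathbb E[\zeta_1h]-\varepsilon\,\mathbb E[\gamma h]\ge\mathbb E[\zeta_1\gamma]-2\varepsilon.\tag{A.8}$$
The last step uses $h\ge\gamma$ and $\gamma h\le\zeta_1^2+\zeta_2^2\le z_1^2+z_2^2$.

Substituting (A.8) into (A.7) yields $(1+2\varepsilon)P\le2\varepsilon+2\varepsilon^2$. Hence $P\le2\varepsilon$. Sharpness is proved at the end of Section A.7. ∎

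### A.5 Proof of Proposition 2

For $|T|=i$, let $E_T$ be the part of the event on which $T_i=T$. Put $\Phi_T=I+(\lambda-1)Q_T$. This map moves $g$ by $(\lambda-1)s(T)$, so it changes each $|z_j|$ by at most that amount. By the gap condition, $T$ still indexes the $i$ smallest scores on $\Phi_TE_T$. The sets $\Phi_TE_T$ are therefore disjoint.

On $E_T$ we have
$$\tfrac12(\lambda^2-1)s(T)^2\le\tfrac12(i-p)(1-\lambda^{-2})\le(i-p)\log\lambda .$$
A change of variables gives
$$\mathbb P(\Phi_TE_T)=\mathbb E\big[\lambda^ie^{-(\lambda^2-1)s(T)^2/2}\mathbf 1_{E_T}\big]\ge\lambda^p\,\mathbb P(E_T).$$
Sum over $T$. ∎

### A.6 Proof of Theorem 2

Take $\sigma=1$ and relabel so that $N=[r]$. Note that $1\le b\le1/\alpha$.

Let $\mathcal G$ be the event that $|\langle v_j,g\rangle|\le u_j$ for all $j\in[n]$. By (2.1),
$$\mathbb P(\mathcal G^c)\le\beta\sum_{j\ge1}j^{-1}e^{-b\sqrt{2\log j}}\le\beta\Big(1+\int_0^\infty e^{-b\sqrt{2t}}dt\Big)=\beta(1+b^{-2})\le2\beta .$$
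Condition (4.1) gives
$$\rho-2u_n\ge(2\ell+C-2)/\alpha.\tag{A.9}$$
For $C>2$, it follows that on $\mathcal G$ we have $T_r=N$ and $\zeta_i\le u_i$ for all $i\le r$.

**No earlier level is accepted.** On $\mathcal G$, the tests at levels $i<r$ involve only the spurious terms, whose scores are pure noise. If $r\ge2$, Proposition 1 bounds the probability of (3.2) on $\mathcal G$ by $\alpha$.

For $2\le i<r$, the second condition in (3.3) and the bound $\zeta_{i+1}\le u_{i+1}$ imply $\lambda_is_i\le\sqrt{i-i^{3/4}}$. Proposition 2 with $p=i^{3/4}$ then bounds the probability of acceptance on $\mathcal G$ by $\beta/i^2$. These errors total at most $\alpha+\beta$. This completes the case $r=n$.

**Level $r<n$ is accepted.** On $\mathcal G$,
$$\zeta_{r+1}-\zeta_r\ge\rho-2u_n,\qquad\zeta_{r+1}-u_{r+1}\ge\rho-2u_n.\tag{A.10}$$

If $r=1$, then $|z_1|\le\ell$ except with probability $\alpha/\ell$. In that case (A.9) and (A.10) give (3.2).

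If $r\ge2$, then $s(N)\le\sqrt r+b$ except with probability $\beta$. Below, all implied constants are absolute. Since $r^{2r^{-3/4}}\le3$ and $\frac32\cdot2^{-3/4}<0.9$, we have $\lambda_r\le3\alpha^{-0.9}$. Also $\log\lambda_r=O(b^2r^{-1/2})$. Hence
$$\lambda_r-1\le\lambda_r\log\lambda_r=O(\alpha^{-0.9}b^2r^{-1/2}).$$
Furthermore,
$$\frac{\sqrt r+b}{\sqrt{r-r^{3/4}}}=1+O(br^{-1/4}),\qquad u_{r+1}=O(br^{1/4}).$$
Combining these estimates gives
$$2(\lambda_r-1)s_r=O(\alpha^{-0.9}b^3),\qquad\frac{\lambda_ru_{r+1}s_r}{\sqrt{r-r^{3/4}}}\le u_{r+1}+O(\alpha^{-0.9}b^4).$$
Both error terms are $O(1/\alpha)$. For a large absolute $C$, (A.9) and (A.10) therefore imply (3.3).

The total failure probability is at most $\alpha+\alpha/\ell+4\beta$. ∎

### A.7 Proof of Theorem 3

**A small-ball formula.** Let $N$ be the spurious set and let $\sigma=1$. For $T\subsetneq N$ with $|T|=i\ge1$, put $M_T=\min_{j\in N\setminus T}|z_j|$. The variable $s(T)\sim\chi_i$ is independent of $(I-Q_T)g$, and $|M_T-M^\perp_{N,T}|\le s(T)$. So, for $0<\varepsilon<1$, the event $s(T)<\varepsilon M_T$ lies between the two events $s(T)<\varepsilon M^\perp_{N,T}/(1\pm\varepsilon)$.

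We have $\mathbb P(\chi_i<x)\le\kappa_ix^i$, with ratio tending to one as $x\to0$. Dominated convergence gives
$$\mathbb P(s(T)<\varepsilon M_T)=\big(\kappa_i\,\mathbb E[(M^\perp_{N,T})^i]+o(1)\big)\varepsilon^i\qquad(\varepsilon\to0).\tag{A.11}$$

**Upper bound.** Fix $\eta>0$, and put $\ell=(1+\eta)\sqrt{2q\log\rho}$ and $\varepsilon=\ell/\rho$. Return $T_i$ for the first $i\ge q$ with $s_i<\varepsilon\zeta_{i+1}$. Return $[n]$ if there is none. Again take $\sigma=1$.

Except with probability $ne^{-\rho/2}$, all $|\langle v_j,g\rangle|$ are at most $\sqrt\rho$. For large $\rho$, this gives $T_r=N$. If $r<n$, level $r$ is then accepted unless $s(N)\ge\ell(1-\rho^{-1/2})$, which has probability $o(\rho^{-q})$. By (A.11) and a finite union bound, an earlier level is accepted with probability at most $(K_q(D)+o(1))\varepsilon^q$. Let $\eta\to0$.

**Lower bound.** Fix $0<\eta<1$ and $L>1$. Now put $\ell=(1-\eta)\sqrt{2q\log\rho}$ and $\varepsilon=\ell/\rho$. Let $N$ attain the maximum defining $K_q(D)$.

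Let $\mathbb P_0$ be the law of $z$ with $\sigma=1$ and mean $\mu^0=2\rho\,\mathbf 1_{[n]\setminus N}$. For each $T\subset N$ of size $q$, let $\mathbb P_T$ be the following mixture. Set $\mu_T=0$, draw $\mu_{T^c}$ uniformly from the cube of half-side $L+1$ centered at $\mu^0_{T^c}$, and put $\sigma=\min_{j\notin T}|\mu_j|/\rho$. Almost surely these parameters are $\rho$-separated with spurious set $T$. Define
$$B_T=\{z:\ \|z-\mu^0\|_\infty\le L,\ \ M_T\ge1/L,\ \ s(T)<\varepsilon M_T\}.$$

For $z\in B_T$, restrict the mixture to $\|\mu_{T^c}-z_{T^c}\|_\infty\le\rho^{-1/2}$. For large $\rho$, the noise level then lies between $\sigma_-$ and $\sigma_+$, where $\sigma_\pm=(M_T\pm\rho^{-1/2})/\rho$. Write $\varphi_S$ for the density of $\mathcal N(0,S)$. Since $\varphi_{\sigma^2\Sigma}\ge(\sigma_-/\sigma_+)^n\varphi_{\sigma_-^2\Sigma}$, the density $f_T$ of $\mathbb P_T$ satisfies
$$f_T(z)\ge c_1\int_{\|w\|_\infty\le\rho^{-1/2}}\varphi_{\sigma_-^2\Sigma}(z_T,w)\,dw=(c_1-o(1))\,\varphi_{\sigma_-^2\Sigma_{TT}}(z_T).$$
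Here $c_1>0$ does not depend on $\rho$ or $z$. The last step holds because the conditional mean of $w$ is $O(\ell/\rho)$ and its conditional standard deviations are $O(1/\rho)$. Thus, uniformly on $B_T$,
$$f_T(z)\ge c_2\,\rho^qe^{-(1+o(1))\ell^2/2}\to\infty .$$
The density of $\mathbb P_0$, on the other hand, is bounded independently of $\rho$.

Take a rule with worst-case error $R$. The events $\{\hat N=T\}$ are disjoint, and each is an error under $\mathbb P_0$. Hence
$$\sum_T\mathbb P_0(B_T)\le\mathbb P_0(\hat N\ne N)+\sum_T\mathbb P_0(B_T,\ \hat N\ne T)\le R+o(1)\sum_T\mathbb P_T(\hat N\ne T)\le(1+o(1))R.$$

Condition on $g^\perp=(I-Q_T)g$ as in (A.11). Fatou's lemma gives
$$\liminf_{\rho\to\infty}\varepsilon^{-q}\,\mathbb P_0(B_T)\ge\kappa_q\,\mathbb E\Big[(M^\perp_{N,T})^q\,;\ M^\perp_{N,T}>1/L,\ \max_j|\langle v_j,g^\perp\rangle|<L\Big].$$
Sum over $T$, and let $L\to\infty$ and $\eta\to0$.

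**The constant $2$.** Compute $\zeta_1$ and $\zeta_2$ from the spurious set $N$ alone, where $|N|\ge2$. The event $\zeta_1<\varepsilon(\zeta_2-\zeta_1)$ is the disjoint union, over $j\in N$, of the events $s(\{j\})<\frac\varepsilon{1+\varepsilon}M_{\{j\}}$. By (A.11),
$$\lim_{\varepsilon\to0}\varepsilon^{-1}\,\mathbb P\big(\zeta_1<\varepsilon(\zeta_2-\zeta_1)\big)=\kappa_1\sum_{j\in N}\mathbb E M^\perp_{N,\{j\}}.\tag{A.12}$$
The inequality of Proposition 1 now gives $K_1(D)\le2$.

For $D_0^\delta$ and $N=[n]$, (A.1) and dominated convergence give $\mathbb E M^\perp_{N,\{j\}}\to\sqrt{2/\pi}\,\sin(\pi/n)$ as $\delta\to0$. Since $\kappa_1=\sqrt{2/\pi}$, the right side of (A.12) tends to $\frac{2n}\pi\sin\frac\pi n$. This tends to $2$ as $n\to\infty$. Hence $\sup_DK_1(D)=2$, and the constant in Proposition 1 is sharp. ∎
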